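# Can Equivariant Layers Really Save Width? The Isovariant Borsuk–Ulam Theorem for All but Finitely Many Finite Simple Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant layer degenerates when its output is more symmetric than its input. High-degree features remove known cases of degeneration. This raises the question of whether well-chosen feature types can avoid degeneration while using fewer non-scalar coordinates than the input. Wasserman conjectured in 1991 that they cannot, and for finite groups he reduced the conjecture to simple groups. We prove it for all but finitely many finite simple groups. Suppose that a finite group has no composition factor in a fixed finite list, as is the case for $S_n$ with $n$ large. Then every continuous equivariant layer between its representations that lowers the number of non-scalar coordinates must degenerate, however many scalar channels it has. We also deduce that, over all compact Lie groups, a layer that never degenerates can lower this number by at most an absolute constant factor. The proof uses the classification of finite simple groups. We do not show that the finite list is empty.

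## 1 Introduction

An equivariant network keeps every symmetry of its input, and it may also create new ones. Cen et al. [1] showed that features of certain degrees must vanish on polygons and polyhedra, so that the orientation of the input is lost. They repaired this with features of higher degree, and asked what can be guaranteed when both degrees and channels are limited.

Their criterion concerns one input at a time, whereas a layer has to serve all inputs continuously. This leads to a question about width. Suppose that invariant scalars are free, that every feature type is available, and that the layer may be any continuous equivariant map. Can it use fewer non-scalar coordinates than its input without ever degenerating?

A dimension count does not answer this, because the scalars may be arbitrarily numerous. Schur's lemma does not answer it either, because nonlinear layers can exchange one feature type for another. The question is the *isovariant Borsuk–Ulam conjecture* of Wasserman [7], which predicts a negative answer. We study it for finite groups, which include the permutation groups acting on node, edge and higher-order graph features. Our contributions are the following.

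- We prove the conjecture for all but finitely many finite simple groups. It follows for every finite group whose composition factors avoid the possible exceptions.
- For these groups, a narrower layer fails at some unit input by a reconstruction error of at least $1$, whatever equivariant decoder is used.
- For all compact Lie groups, we prove the conjectured inequality up to one absolute constant.

## 2 Related Works

**Degeneration in equivariant networks.** Joshi et al. [2] observed failures on rotationally symmetric structures, and Cen et al. [1] explained them through group averages. The values attainable at a given input are studied in [3, 4]. Lin et al. [5] analyze symmetry increase through isovariant maps. They use a weak Borsuk–Ulam theorem to show that the right feature types are not enough once the input has sufficiently many channels. Dym et al. [6] give a related topological obstruction to canonicalization. Our bound is an exact threshold on the total width, valid for all feature types.

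**Isovariant Borsuk–Ulam theorems.** Wasserman [7] proved his conjecture for solvable groups and showed that it passes to group extensions. He also proved it for simple groups in which every element order $N$ satisfies $\sum_{p\mid N}1/p\le1$. This condition already fails for $N=30$. Nagasaki and Ushitaki [8] refined it and treated $\mathrm{PSL}_2(q)$, and Sumi [9] gave further sufficient conditions. To our knowledge, no infinite family of alternating groups, or of simple groups of unbounded Lie rank, has been covered. Nagasaki proved the inequality up to a constant depending on the group, and estimated that constant for connected groups [10].

The reduction to inequalities for characters and the Möbius inversion over cyclic subgroups come from [7, 8]. We also use the familiar analogy between cycles of a random permutation and factors of a random characteristic polynomial [11]. The new ingredients are comparisons between non-conjugate subgroups and a random descent that exploits them.

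## 3 Theoretical Analyses

We first fix notation, then translate degeneration into a property of class functions, and finally state the main results.

### 3.1 Preliminaries

**Feature spaces.** A feature space is a finite-dimensional real orthogonal representation $V$ of a compact Lie group $G$. The vectors fixed by a subgroup $H$ form the subspace $V^H$. The *width* of $V$ is
$$w(V)=\dim V-\dim V^G,$$
so scalar channels are not counted. Groups are finite unless stated otherwise.

**Degeneration.** A *layer* is a continuous equivariant map $f:V\to W$. Stabilizers always satisfy $G_v\le G_{f(v)}$, and $f$ *degenerates* at $v$ if the inclusion is strict. A layer that never degenerates is *isovariant*. Invariant polynomials separate orbits, so $f$ is isovariant exactly when appending suitable scalars makes it injective.

**Example 3.1.** Let the sixth roots of unity act on $\mathbb C$ by multiplication. The layer $z\mapsto(z^2,z^3)$ is isovariant, although its output contains no feature of the input type. This change of types doubles the width.

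### 3.2 Admissible Functions

For a function $\psi$ on $G$ and a nonempty subset $X$, let $\psi(X)$ be the mean of $\psi$ over $X$.

**Definition 3.2 (Admissible function).** A real class function $\psi$ is *rational* if $\psi(x)$ depends only on $\langle x\rangle$. It is *admissible* if it is rational, $\psi(1)=0$, and
$$\psi(H)\le\psi(K)\quad\text{whenever } H\triangleleft K\le G\text{ and }|K/H|\text{ is prime}.$$

Let $\psi_V(x)$ be $\dim V$ minus the mean of the character of $V$ over the generators of $\langle x\rangle$. Then $\psi_V(H)=\dim V-\dim V^H$ for every subgroup $H$.

**Proposition 3.3 (after [7]).** Suppose that $\psi_W-\psi_V$ is not admissible. Then every layer $f:V\to W$ degenerates at some unit vector $v$ for which $\|g(f(v))-v\|\ge1$ for every equivariant $g:W\to V$.

*Proof.* Some $H\triangleleft K$ of prime index satisfy
$$\dim V^H-\dim V^K>\dim W^H-\dim W^K.$$
The group $K/H$ acts freely on the nonzero vectors of $V^H\ominus V^K$ and of $W^H\ominus W^K$. There is no equivariant map from a sphere to a smaller sphere when both actions are free [12]. Hence $f(v)\in W^K$ for some unit vector $v\in V^H\ominus V^K$. Then $g(f(v))$ lies in $V^K$, which is orthogonal to $v$. ∎

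### 3.3 Equivariant Layers of Small Width

Since $(\psi_W-\psi_V)(G)=w(W)-w(V)$, we need the sign of the mean of an admissible function. For solvable groups it is nonnegative by definition. A nonabelian simple group has no normal subgroup of prime index, so its mean appears in none of the defining inequalities. Our main theorem shows that they nevertheless determine its sign.

**Theorem 3.4.** There is an absolute constant $N_0$ such that, on every nonabelian finite simple group $G$ of order greater than $N_0$, every nonzero admissible function satisfies $\psi(G)>0$.

Let $\mathcal E$ be the set of finite simple groups that carry an admissible function of negative mean. It contains no cyclic group, and it is finite by Theorem 3.4.

**Theorem 3.5.** Let $G$ be a finite group with no composition factor in $\mathcal E$. If an isovariant layer $V\to W$ exists, then
$$w(V)\le w(W).$$
If instead $w(W)<w(V)$, the conclusion of Proposition 3.3 holds for every layer $V\to W$.

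*Proof.* An admissible $\psi$ induces an admissible function on each composition factor (Lemma A.1(a)), and the means of these functions add up to $\psi(G)$. Thus $\psi(G)\ge0$. If $w(W)<w(V)$, then $\psi_W-\psi_V$ is therefore not admissible. ∎

The identity layer attains the bound. The theorem covers $S_n$ and the signed permutation groups for all large $n$, with no restriction on the tensor order of the features.

For simple groups as in Theorem 3.4, the case of equality is rigid. An isovariant layer with $w(V)=w(W)$ forces $\psi_V=\psi_W$, so the fixed spaces of every subgroup have the same codimension in $V$ and in $W$.

The next result has no exceptional groups.

**Theorem 3.6.** There is an absolute constant $c>0$ such that $w(W)\ge c\,w(V)$ for every compact Lie group and every isovariant layer $V\to W$.

## 4 The Proposed Descent

This section proves Theorem 3.4 from two propositions, whose proofs are in the appendix. By the classification of finite simple groups, it suffices to treat the families in Table 1.

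*Table 1: The infinite families and their treatment.*

| Family | Range | Argument |
|---|---|---|
| Lie type, bounded rank | $q$ large | Proposition 4.1 |
| Classical, dimension $d$ large | $q>2^{d^2}$ | Proposition 4.1 |
| Classical, dimension $d$ large | $q\le2^{d^2}$ | Descent |
| Alternating, degree $d$ large | all | Descent |

Below, $C$ denotes absolute constants that may change from line to line. Put
$$\Lambda(N)=\prod_{p\mid N}\frac{p+1}{p-1}.$$
Mertens' formula gives $\Lambda(N)\le C(\log\log 16N)^2$.

**Large fields.** Here almost every element of every maximal torus is regular.

**Proposition 4.1.** Let $G$ be a finite group of Lie type in simply connected form, with field parameter $q$, root system $\Phi$ and Weyl group $\mathcal W$. Put $\delta=4|\Phi|/(q-1)$. If $8\delta\,\Lambda(|G|)\,|\mathcal W|\le1$, then every nonzero admissible function has positive mean.

The hypothesis holds in the first two rows of Table 1. For the second row, use $|\mathcal W|\le2^dd!$ and $|G|\le q^{d^2}$.

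**Removing one block.** Call $G$ *standard of dimension $d$* if it is $A_d$, or one of
$$\mathrm{SL}_d(q),\quad \mathrm{SU}_d(q),\quad \mathrm{Sp}_d(q),\quad \Omega_d^{(\pm)}(q)\qquad\text{with } q\le2^{d^3}.$$
For orthogonal groups of odd dimension, $q$ is odd. In the classical case, let $I$ be the full linear or isometry group. A function on a classical group is *normalized* if it is constant on cosets of the center and invariant under conjugation by $I$. Every function on $A_d$ counts as normalized.

A *block* of $G$ is a pair $(R,G')$. Here $G'\le G$ is a smaller group of the same kind, over the same field in the classical case. The group $R\le G$ is abelian, centralizes $G'$, and contains $Z(G')$.

**Proposition 4.2.** There is an absolute constant $\kappa\ge1$ with the following property. Every standard group of sufficiently large dimension $d$ has a probability distribution on blocks, whose groups $G'$ have dimension at least $d/(\log d)^\kappa$. Some of these blocks, of total probability at least $1/\kappa$, are called *good*. For each normalized admissible $\psi$ there is a number $\Theta\ge0$ such that:

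- **(P1)** $\|\psi\|_\infty\le(\log d)^\kappa\,\Theta$.
- **(P2)** $\psi(G)\ge\mathbb E\,\psi(RG')-(\log d)^{-1/\kappa}\,\Theta$.
- **(P3)** $\Theta\le\kappa\,\psi(R)$ for every good block.
- **(P4)** $\psi(R_1\cdots R_k)\le(\log\log d)^\kappa\,\Theta$ for $k\le\log d$, whenever $G_0=G$ and each $(R_i,G_i)$ is one of the blocks chosen for $G_{i-1}$.

**Iteration.** A plain induction on $d$ would need the theorem for small groups. We avoid this by showing that the contribution of the remaining group dies out while its dimension is still large.

*Proof of Theorem 3.4.* Consider the last two rows of Table 1. Pull $\psi$ back to the standard group $G$ and, in the classical case, average it over $I$. This preserves admissibility and the mean. The function stays nonzero, because its means on cyclic subgroups are nonnegative and determine it.

Put $L=\log\log d$ and $J=\lceil L^{\kappa+2}\rceil$. Draw successive blocks $(R_k,G_k)$ for $1\le k\le J$, and then append one good block. For large $d$ all dimensions are at least $d^{2/3}$, so all the groups are standard.

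Let $S_k=R_1\cdots R_k$ and $x_k=\psi(S_k)$. The function $y\mapsto\psi(S_ky)-x_k$ is normalized and admissible on $G_k$. Let $\Theta_k$ be the number that Proposition 4.2 assigns to it. By (P4),
$$0=x_0\le x_1\le\dots\le x_{J+1}\le L^\kappa\Theta.$$
Applying (P3) to any good block of $G_k$, and then (P4), also gives $\Theta_k\le\kappa L^\kappa\Theta$.

The total error in $J$ applications of (P2) is therefore $o(\Theta)$ as $d\to\infty$. Using (P1) on $G_J$, we obtain
$$\psi(G)\ge\mathbb E\,x_J-(\log d)^\kappa\,\mathbb E\,\Theta_J-o(\Theta).\tag{1}$$

If block $k+1$ is good, then (P4) and (P3) on $G_k$ give
$$x_{J+1}-x_k\le L^\kappa\Theta_k\le\kappa L^\kappa(x_{k+1}-x_k).$$
So each good step multiplies the distance to $x_{J+1}$ by at most $1-1/(\kappa L^\kappa)$. Each step is good with conditional probability at least $1/\kappa$, and $\Theta_J\le\kappa(x_{J+1}-x_J)$. Hence
$$\mathbb E\,\Theta_J\le\kappa L^\kappa\Big(1-\frac1{\kappa^2L^\kappa}\Big)^{J}\Theta\le\kappa L^\kappa e^{-L^2/\kappa^2}\Theta.$$
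Since $(\log d)^\kappa=e^{\kappa L}$, the second term on the right of (1) is $o(\Theta)$.

Finally, $\mathbb E\,x_J\ge\mathbb E\,x_1\ge\Theta/\kappa^2$ by (P3), and $\Theta>0$ by (P1). Thus $\psi(G)>0$ once $d$ exceeds an absolute constant. ∎

## 5 Conclusion

A change of feature types can remove degeneration. For a finite group whose composition factors avoid a fixed finite list, it cannot also reduce width: a layer that never degenerates needs as many non-scalar coordinates as its input has. For arbitrary compact Lie groups, any saving is limited to an absolute constant factor.

## A Theoretical Details

### A.1 Rules for Admissible Functions

Throughout, $\psi$ is admissible. A subscript $\ell$ or $\ell'$ denotes the $\ell$-part or $\ell'$-part of an element or abelian group.

**Lemma A.1.**

(a) If $H\triangleleft K$, then $xH\mapsto\psi(xH)-\psi(H)$ is admissible on $K/H$. Pullbacks along homomorphisms are admissible.

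(b) If $K/H$ is a nontrivial solvable group, then $\psi(H)\le\psi(K)\le\psi(K\setminus H)$. The first inequality also holds if $H\le K$ with $K$ nilpotent, or if $K=AH$ with $A$ abelian and normal.

(c) If a $p$-group $K$ is generated by subgroups $K_i$, then $\psi(K)\le\sum_i\psi(K_i)$. Every $p$-element satisfies $\psi(x)\le\frac p{p-1}\psi(\langle x\rangle)$.

(d) If $x$ has order $N$, then $|\psi(x)|\le\Lambda(N)\,\psi(\langle x\rangle)$.

*Proof.* Part (a) follows from the definition, since powers prime to $|K|$ map cosets bijectively to cosets. So does (b), except for its last case.

For that case, note that a linear character $\lambda$ of prime order $p$ of a subgroup $K$ satisfies, by rationality,
$$\langle\psi,\lambda\rangle_K=\frac{\psi(\ker\lambda)-\psi(K)}{p-1}\le0.$$
By (a) and a characteristic series of $A$, we may assume that $A$ is elementary abelian. Then
$$\mathrm{Ind}_H^K1=1+\sum_\lambda\mathrm{Ind}_{AH_\lambda}^K\tilde\lambda.$$
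Here $\lambda$ runs over the $H$-orbits of nontrivial characters of $A/(A\cap H)$, and $\tilde\lambda$ is the extension that is trivial on the stabilizer $H_\lambda$. Each $\tilde\lambda$ has prime order, so pairing with $\psi$ gives $\psi(H)\le\psi(K)$.

For (c), every nontrivial irreducible rational representation of a $p$-group is induced from the augmentation representation of a subquotient of order $p$ [13]. Its character therefore has nonpositive inner product with $\psi$. So $\psi|_K$ is a nonnegative combination of functions $\psi_V$, and codimensions of fixed spaces are subadditive. For a $p$-element $x\ne1$, we have $\psi(\langle x\rangle)=\frac{p-1}p\psi(x)+\frac1p\psi(\langle x^p\rangle)$, which gives the second claim.

For (d), Möbius inversion gives
$$\psi(x)=\frac N{\varphi(N)}\sum_{e\mid N}\frac{\mu(e)}e\,\psi(\langle x^e\rangle),$$
and $0\le\psi(\langle x^e\rangle)\le\psi(\langle x\rangle)$. ∎

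We call the operation in (a) *conditioning on $H$*. If $H$ is solvable, then $\psi(H)\ge0$. An inequality with factor $C\ge1$ for the conditioned function then yields the corresponding inequality $\psi(HX)\le C\psi(HY)$. We use this and part (b) without further mention.

**Lemma A.2.** Let $K=A\langle c\rangle$ with $A$ abelian and normal, and let $N=|K/A|$.

(a) For each prime $\ell\mid N$,
$$\psi(K)\le\tfrac\ell{\ell-1}\,\psi\big(A_\ell\,C_{A_{\ell'}}(c_\ell)\langle c\rangle\big).$$

(b) For some $c'\in Ac$, we have $\psi(K)\le\Lambda(N)^2\,\psi(C_A(c)\langle c'\rangle)$.

*Proof.* (a) Let $K^+$ be the subgroup on the right and $A^-=[A_{\ell'},c_\ell]$. By coprime action, $K=A^-\rtimes K^+$. Let $K_0\ge A$ be the subgroup of index $\ell$ in $K$. Each $y\in K^+\setminus K_0$ acts on $A^-$ without nontrivial fixed points, so $A^-y$ consists of conjugates of $y$. Hence
$$\psi(K)\le\psi(K\setminus K_0)=\psi(K^+\setminus K_0)\le\tfrac\ell{\ell-1}\psi(K^+).$$

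(b) Apply (a) for each $\ell\mid N$. This shrinks $A$ without changing $C_A(c)$, and it makes $K$ nilpotent with Sylow subgroups $A_\ell\langle c_\ell\rangle$. For $\ell\nmid N$, the Sylow subgroup is now $C_A(c)_\ell$.

Treat the primes $\ell\mid N$ in turn, writing $R$ for the product of the other current Sylow subgroups. By Lemma A.1(b) and rationality, the mean on the current group is at most $\psi(RA_\ell c_\ell)$. This is at most $\psi(RC_A(c)_\ell\,c'_\ell)$ for some $c'_\ell\in A_\ell c_\ell$. By Lemma A.1(c), we may replace the Sylow $\ell$-subgroup by $C_A(c)_\ell\langle c'_\ell\rangle$ at the cost of a factor $\ell/(\ell-1)$. The total cost is $(N/\varphi(N))^2\le\Lambda(N)^2$. ∎

**Lemma A.3.** Let $A\le G$ be abelian.

(a) If $y$ has prime order and acts on $A$ without nontrivial fixed points, then $\psi(A)\le2\psi(\langle y\rangle)$.

(b) If $t$ inverts $A$ and $t^2\in A$, then $\psi(A)\le\max\{\psi(x):x^2=t^2\}$.

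(c) If $A$ has odd order, is inverted by an element of $G$, and commutes with a $2$-group $P$, then $\psi(AP)$ is at most the maximum of $\psi$ on $2$-elements.

*Proof.* In (a), $\psi(A)\le\psi(Ay)=\psi(y)$. In (b), $\psi(A)\le\psi(At)$, and all elements of $At$ have square $t^2$.

In (c), we may assume $A\ne1$. Extend $P$ to a Sylow $2$-subgroup $P^*$ of the group of elements that centralize or invert $A$. With $P_0=C_{P^*}(A)$,
$$\psi(AP)\le\psi(AP_0)\le\psi(A(P^*\setminus P_0))=\psi(P^*\setminus P_0).\qquad∎$$

### A.2 Proof of Proposition 4.1

We use standard facts on maximal tori from [14, Chapter 3]. Let $T$ be a maximal torus of $G$, and let $X$ be the weight lattice. The Frobenius map acts on $X$ as $q\theta$ for an isometry $\theta$, and the character group of $T$ is $X/(q\theta-1)X$.

If a root $\alpha$ has order $k$ in this group, then $k\alpha=(q\theta-1)\lambda$ for a weight $\lambda\ne0$. Therefore
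$$k|\alpha|\ge(q-1)|\lambda|.\tag{2}$$
Since $\lambda$ pairs to a nonzero integer with some coroot, $|\lambda|\ge|\alpha|/4$. Thus $k\ge(q-1)/4$, and at most a fraction $\delta$ of $T$ is not regular.

Let $\tau=\max_T\psi(T)$, and let $x=su$ be a Jordan decomposition. The algebraic centralizer of $s$ is connected, so $x$ lies in a Borel subgroup $TU$ of $C_G(s)$. For regular $t\in T$, all elements of $tU$ are conjugate to $t$. Hence
$$\psi(\langle x\rangle)\le\psi(\langle s\rangle U)\le\psi(TU)\le\tau+2\delta\|\psi\|_\infty.$$
By Lemma A.1(d) and the hypothesis, $\|\psi\|_\infty\le2\Lambda(|G|)\tau$. In particular, $\tau>0$.

Choose $w\in\mathcal W$ uniformly, and then a uniform element of the torus of type $w$. Each regular semisimple class receives the same probability as under the uniform distribution on $G$. So
$$\psi(G)\ge\frac\tau{|\mathcal W|}-2\delta\|\psi\|_\infty\ge\frac\tau{2|\mathcal W|}>0.\qquad∎$$

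### A.3 Proposition 4.2 for Alternating Groups

Let $G=A_d$ with $d$ large, let $L=\log\log d$, and put $\Theta=\max\{\psi(t):t^2=1\}$. A *cycle group* is a subgroup of $S_d$ generated by disjoint cycles.

**Lemma A.4.**

(a) Every cycle group $Y$ satisfies $\psi(Y\cap A_d)\le C\Theta$.

(b) If $z$ has odd prime order, has at least two nontrivial cycles, and moves at least $d/2$ points, then $\Theta\le C\psi(\langle z\rangle)$.

*Proof.* (a) A product $\rho$ of reflections of the cycles inverts $Y$. If $\rho$ is even, use Lemma A.3(b). It can be made even when a cycle has even length, or when there are two fixed points.

Otherwise, identify each cycle with a product of groups $\mathbb Z/p^k$, and write $\rho$ as the product of the inversions of the individual factors. One of these inversions is an odd permutation. Let $\rho'$ be the product of the others, which is even.

If $\rho'\ne1$, Lemma A.2(a) replaces $Y$ by $C_{p^k}\times\langle\rho'\rangle$. This group is cyclic of even order, so the previous case applies.

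If $\rho'=1$, then $Y$ is generated by one $p^k$-cycle with $p\equiv3\pmod4$.

- For $p>3$, take a multiplier of odd prime order dividing $p-1$, and apply Lemma A.3(a). The multiplier has an even number of nontrivial cycles, all of the same length, so an even involution inverts it.
- For $p=3$, we have $Y\le C_3\wr C_{3^{k-1}}$. This $3$-group is generated by a $3$-cycle and an element with three nontrivial cycles. Both have been treated, so Lemma A.1(c) applies.

(b) Let $z$ have $b$ cycles of length $p$, and pair them up. Each pair supports $p$ disjoint transpositions permuted by $z$. The product of the even-weight subgroups of these groups $C_2^p$ has no nontrivial fixed point under $z$.

This product contains involutions with any even number of transpositions up to $(p-1)\lfloor b/2\rfloor\ge d/9$. Every even involution is a product of boundedly many commuting conjugates of these. Apply Lemmas A.3(a) and A.1(c). ∎

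Part (a) and Lemma A.1(d) give (P1).

We need one consequence. Let $m'$ be odd, and let $e$ be a product of $k$ distinct primes that each divide $m'$ exactly once, with $m'/e$ large. Let $C_{m'}\le A_{m'}$ be generated by an $m'$-cycle. Every admissible $\phi$ on $A_{m'}$ satisfies
$$\phi(C_{m'})-\phi(C_e)\le(1-1/C)^k\,\phi(C_{m'}).\tag{3}$$
Indeed, Lemma A.4 gives $\phi(C_{m'})\le C\phi(C_p)$ for $p\mid e$. Condition on $C_p$ inside $C_p\times A_{m'/p}$, and repeat.

**The blocks.** Put $k=\lfloor L/2\rfloor-1$. Call $m\le d-d/\log d$ *typical* if at least $k+1$ primes greater than $\log d$ divide it exactly once.

For multiplicative $f$ with $0\le f\le1$, Theorem 01 of [15] and Mertens' formula give
$$\sum_{m\le d}f(m)\le Cd\exp\Big(-\sum_{p\le d}\frac{1-f(p)}p\Big).$$
Take $f(m)=2^{-j}$, where $j$ counts the prime divisors of $m$ above $\log d$, and apply Markov's inequality. Only $O(d/\log d)$ integers up to $d$ are divisible by the square of such a prime. So all but $O(d(\log d)^{-1/7})$ values $m\le d$ are typical.

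Choose a typical $m$ uniformly. Let $e$ be a product of $k$ of its distinguished primes, and let $C_m$ be generated by an $m$-cycle. The block is $R=C_e\le C_m$ together with $G'=A_{d-m}$ on the remaining points. It is good if $m\ge d/2$. Lemma A.4 gives (P3) and (P4).

**Proof of (P2).** In a uniform element of $A_d$, the cycle through a given point has each length $m\le d-2$ with probability $1/d$. Given this cycle, the rest is uniform in a coset of $A_{d-m}$.

The rest has $O(\log d)$ cycles on average, so the logarithm of the order has mean $O(\log^2d)$. This remains true if the $m$-cycle is replaced by one of its powers. By Lemmas A.1(d) and A.4(a) and Jensen's inequality, all these cosets have mean $O(L^2\Theta)$ in absolute value. The same bound holds for $m\ge d-1$. Discarding the atypical $m$ and renormalizing therefore costs $O(L^2(\log d)^{-1/7}\Theta)$.

Fix a typical $m$ and condition on $G'$. This gives an admissible $\phi$ on $S_m$ with $|\phi|\le CL^2\Theta$ on $C_m=\langle x\rangle$. It remains to show
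$$\phi(x)\ge\phi(C_e)-(\log d)^{-1/C}\Theta.\tag{4}$$
All but a fraction $k/\log d$ of $xC_e$ generates $C_m$. So we may replace $\phi(x)$ by $\phi(xC_e)$.

Write $m=am'$, where $a$ is a power of $2$ and $m'$ is odd. Let $y$ generate $C_{m'}$. For $D\le C_a$, condition on $D$ inside $D\times A_{m'}$ and apply (3). Lemma A.1(d), conditioned on $DC_e$, then gives
$$|\phi(yDC_e)-\phi(DC_e)|\le\varepsilon,\qquad\varepsilon=CL^4(1-1/C)^k\Theta.$$
This proves (4) when $a=1$. When $a>1$, rationality gives
$$\phi(xC_e)=2\phi(yC_aC_e)-\phi(yC_{a/2}C_e)\ge\phi(C_e)-3\varepsilon.\qquad∎$$

### A.4 Proposition 4.2 for Classical Groups

Let $E$ be the natural module, of large dimension $d$, and let $r$ be the characteristic. Put $\epsilon=1$ in the linear case and $\epsilon=-1$ in the unitary case. In the linear case, orthogonal sums mean direct sums, and every subspace counts as totally singular. We use standard facts on classical groups from [14, 16].

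Write $a\lesssim b$ for $a\le(\log d)^Cb$. Since $q\le2^{d^3}$, we have $\Lambda(|G|)\le C\log^2d$. So Lemmas A.1(d) and A.2 may be used boundedly many times under $\lesssim$.

For $q$ even, let $\Theta$ be the maximum of $\psi$ on $2$-elements. For $q$ odd, let it be the maximum on elements of square $1$, together with those of square $-1$ in the symplectic case.

A *cyclic torus* on a nondegenerate subspace of dimension $b$ is one of the following groups $T$. Its elements are indexed by the roots of unity $\zeta$ of order dividing $|T|$.

| Case | Order of $T$ | Eigenvalues |
|---|---|---|
| Linear or unitary | $q^b-\epsilon^b$ | $\zeta^{(\epsilon q)^i}$, $0\le i<b$ |
| Symplectic or orthogonal, $b$ even | $q^{b/2}\pm1$ | $\zeta^{\pm q^i}$, $0\le i<b/2$ |

Every maximal torus of $G$ is the intersection of $G$ with a product of cyclic tori on orthogonal summands of $E$. One line is left over for orthogonal groups of odd dimension. The summands correspond to the cycles of the signed permutation $\theta$ of Section A.2. Each Weyl element commuting with $\theta$ is induced by an element of $G$.

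**Step 1: the blocks, and (P2) from (P1).** Let $\eta=(\log d)^{-C_1}$. Choose uniformly a type of cyclic torus $T$ with $\eta d\le b\le(1-\eta)d$. There are $(1-2\eta)d+O(1)$ types.

Write $E=B\perp E'$, with $T$ acting on $B$. Let $G'$ be the group of the same kind as $G$ on $E'$, and put
$$R=(T\cap G)Z(G'),\qquad H=T\times I(E').$$

Call $x=(t,y)\in H$ *separated* if $t$ has $b$ distinct eigenvalues, none shared with $y$. For fixed $y$, only $O(d|T|^{1/2})$ elements $t$ fail this condition. Indeed, $\zeta$ must then be an eigenvalue of $y$, or have an orbit at most half as long as the full one. Also $[T:T\cap G]\le q+1$. Hence at most a fraction $\eta$ of $H\cap G$ is not separated.

For separated $x$, we have $C_I(x)=T\times C_{I(E')}(y)$. Fix an $I$-class $X\subset G$ and an element $t$. The $y$ for which $(t,y)\in X$ is separated form at most one class of $I(E')$. Since $HG=I$, these pairs occupy a fraction at most $|X|/|G|$ of $H\cap G$.

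At most $d$ elements $t$ occur over all types, because an eigenvalue $\zeta$ determines both the type and $t$. So $1/d$ times the sum of the separated parts of the uniform measures on the groups $H\cap G$ is dominated, on $I$-classes, by the uniform measure on $G$. Its mass is $1-O(\eta)$. Therefore
$$|\psi(G)-\mathbb E\,\psi(H\cap G)|\le C\eta\|\psi\|_\infty.$$
The subgroup $RG'$ is normal in $H\cap G$ with abelian quotient. Thus (P1) implies (P2) once $C_1$ is large. The constants in the remaining steps do not depend on $C_1$.

**Step 2: proof of (P3).** Let $X$ be totally singular of even dimension $m\in[d/16,d/8]$. Let $\mathrm{GL}(X)$ act on $B=X\oplus X^*$, or on $B=X$ in the linear case, and trivially on the complement. A block is good if $T$ is a Singer cycle of such a group $\mathrm{GL}(X)$. These form a positive proportion of the types.

**Lemma A.5.** Let $y\in\mathrm{SL}(X)$ have prime order different from $r$ and no nonzero fixed vector in $X$. Every admissible $\psi$, normalized or not, satisfies $\psi(U)\le C\psi(\langle y\rangle)$ for a Sylow $r$-subgroup $U$ of $G$.

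*Proof.* Extend $X$ to a maximal totally singular space $X\oplus X'$, with $y$ trivial on $X'$. By Lemma A.3(a), the abelian unipotent group $\mathrm{Hom}(X',X)$ has mean at most $2\psi(\langle y\rangle)$.

It contains a conjugate of any product of at most $m$ root subgroups of $\mathrm{SL}(X\oplus X')$ with pairwise orthogonal roots. The simple roots split into boundedly many such sets. By Lemma A.1(c), this settles the linear case.

In the other cases, $U$ is generated by these products and the positive root subgroups of the rank-three subgroup $G_0$ at the end of the diagram. Each root subgroup of $G_0$ lies in the unipotent radical $Q$ of the stabilizer in $G_0$ of a singular vector $v$.

The group $Q$ is generated by boundedly many Eichler groups $\{E_{v,\lambda w}\}_\lambda$ with $\langle v,w\rangle$ a totally singular plane. To see this, note that singular vectors span $v^\perp/v$. The transvections in $Q$ are commutators, except for symplectic groups with $q$ even, where they are the products $E_{v,\lambda w}E_{v,\lambda w'}E_{v,\lambda(w+w')}$ for a fixed non-orthogonal pair $w,w'$.

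Each of these Eichler groups is conjugate to a root subgroup of $\mathrm{SL}(X\oplus X')$. Apply Lemma A.1(c) in $Q$ and then in $U$. ∎

For $q$ even, Lemma A.5 gives (P3), with $y\in T\cap\mathrm{SL}(X)$.

Let $q$ be odd and $G$ not symplectic. Then $R$ contains $-1_B$. The $(-1)$-eigenspace of an involution of $G$ has even dimension. In the unitary case it has an orthonormal basis, and the same holds in the orthogonal case because the spinor norm is trivial. So an involution whose $(-1)$-eigenspace has dimension at most $b$ is a product of two commuting conjugates of $-1_B$. Every involution is a product of boundedly many commuting involutions of this kind. Lemma A.1(c) gives (P3).

Let $q$ be odd and $G$ symplectic. Let $j_k$ have square $-1$ on a nondegenerate $2k$-space and act trivially on its complement. This determines one conjugacy class, and $R$ contains $j_m$. For $k\le m$, the element $j_k$ is a product of two conjugates of $j_m$ inside $Q_8^m$. Every $j_k$ is a product of boundedly many commuting elements of this kind, and every involution is some $j_k^2$. Again (P3) follows.

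**Step 3: removing unipotent parts.**

**Lemma A.6.** Suppose that $G$ is not symplectic with $q$ even. Every $x\in G$ satisfies $\psi(\langle x\rangle)\lesssim\psi(T\times M)$, where $T$ is a maximal torus and $M$ is a product of root subgroups for pairwise orthogonal $\theta$-fixed roots that are trivial on $T$. We have $M=1$ unless $q=2$, or $G=\mathrm{Sp}_d(3)$ and the roots are long.

*Proof.* Work in the simply connected group. Write $x=su$, and place $x$ in a Borel subgroup $TU$ of $C_G(s)$.

Under our hypothesis, $U$ is generated by the subgroups attached to the $\theta$-orbits of simple roots of this centralizer [17]. Each such subgroup is abelian, or is a Sylow subgroup of a group $\mathrm{SU}_3$. Color the orbits with two colors so that distinct adjacent orbits differ. By Lemma A.1(c), it suffices to bound $\psi(S\times M)$, where $S=\langle s\rangle$ and $M$ is the direct product of the subgroups of one color.

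A nontrivial character of $T$ differs from $1$ on at least half of $T$. So $O(\log d)$ elements of $T$ detect all the orbits that are nontrivial on $T$. By Lemma A.1(c), we may assume that either all the orbits in $M$ are trivial on $T$, or all are nontrivial on one $z\in T$.

In the first case, enlarge $S$ to $T$ and stop. In the second, let $M'$ be the product of the centers of the nonabelian factors. Then $z$ has no nontrivial fixed point on $M/M'$. Apply Lemma A.2(b) modulo $SM'$, and then to the abelian group $SM'$. By coprime action, the resulting elements $c'$ can be conjugated back, giving
$$\psi(SM)\lesssim\psi(SM'\langle z\rangle)\lesssim\psi(S\langle z\rangle\times C_{M'}(z)).$$
Repeat once with the new groups. All factors are now abelian, so the process ends.

It remains to identify the roots that are trivial on $T$, that is, those of the form $\alpha=(q\theta-1)\lambda$. Use (2) with $k=1$ and the usual coordinates $e_i$.

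- In type $C$ with $q$ odd, it forces $q=3$, $\lambda=\pm e_i$ and $\theta\lambda=\lambda$.
- In types $A$, $B$ and $D$, we have $|\alpha|^2\le2$ and $|\lambda|^2\ge1-1/d$. So $q=2$ and $|\lambda|^2\le2$, and type $B$ is excluded. The non-roots of this length are $\pm e_i$, and also $\pm(e_i+e_j)$ in type $A$. For these, $(2\theta-1)\lambda$ is outside the root lattice. Hence $\lambda$ is a root, and equality in (2) gives $\theta\lambda=\lambda=\alpha$. ∎

**Step 4: (P1) and (P4) for linear and unitary groups.** Fix a basis, orthonormal in the unitary case. Let $D_1$ be the diagonal subgroup of $G$. For $q$ odd, let $D_0$ be generated by $Z(G)$ and the diagonal sign matrices in $G$. For $D\in\{D_0,D_1\}$, adjoining the signed permutation matrices in $G$ gives an extension of $D$ with quotient $S_d$.

**Lemma A.7.** If $D\ne1$, then the preimage $\tilde Y$ of any cycle group $Y$ satisfies $\psi(\tilde Y)\le C\psi(D)$.

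*Proof.* Fix a large absolute power of two, $e$. Condition on $D$. By Lemma A.3(b), we may replace $Y$ by a group of order two.

We may further replace it by $\langle\sigma\rangle$, where all nontrivial cycles of $\sigma$ have length $e$. This follows from Lemma A.1(c) and three observations.

- An involution with a multiple of $e/2$ transpositions is a power of such a $\sigma$.
- In a dihedral $2$-group, a reflection with $e/2-1$ transpositions is the product of an $e$-cycle and a reflection with $e/2$ transpositions.
- A transposition is a product of commuting involutions with $e/2$ and $e/2-1$ transpositions.

Lift the two kinds of reflections of the $e$-gon to signed permutation involutions $g_1,g_2\in\mathrm{SL}_e^\epsilon(q)$, with $g_1g_2$ lifting an $e$-cycle. They generate a $2$-group. Let $\Delta$ embed $\mathrm{SL}_e^\epsilon(q)$ diagonally on the cycles of $\sigma$, and put $\dot\sigma=\Delta(g_1g_2)$.

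Let $F$ be the centralizer of $\dot\sigma$ in the odd part of $D$. It commutes with the image of $\Delta$. Lemmas A.2(a) and A.1(c) give
$$\psi(D\langle\dot\sigma\rangle)\le2\psi(D)+2\psi(F\langle\dot\sigma\rangle).$$

If $q$ is odd, each $F\langle\Delta g_i\rangle$ is conjugate into $D$, and Lemma A.1(c) finishes the proof.

If $q$ is even, choose $\omega$ of prime order dividing $q-\epsilon$. Condition on $F$, and apply Lemma A.5 in $\mathrm{SL}_e^\epsilon(q)$ with $y=\mathrm{diag}(\omega,\omega^{-1},\dots,\omega,\omega^{-1})$ on $X$. The group $F\langle\Delta y\rangle$ is conjugate into $D$. ∎

We use the following observation. Suppose that $c$ permutes the $b$ weight lines of a cyclic torus in one cycle. Then the torus elements commuting with $c$ are scalar, and $c$ has minimal polynomial $t^b-a$. So $c$ is monomial in a suitable basis. In the unitary case this basis can be orthonormal, because similar elements of $\mathrm{GU}_b(q)$ are conjugate there [18].

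Let $A=T\times M$ be as in Lemma A.6. The group $M$ acts by transvections on disjoint planes, on which $T$ is scalar. If $M\ne1$, then $q=2$, and each transvection is a transposition matrix in a suitable basis.

Choose $c\in G$ that normalizes $T$, is scalar on those planes, and cycles the weight lines of every other summand. Let $N$ be the least common multiple of the dimensions of the summands. Lemma A.2(b) and the observation replace $A$ by a subgroup of some $\tilde Y$, taken with $D=D_1$, at the cost of a factor $\Lambda(N)^2$.

If $D_1=1$, an involution inverts this subgroup, so its mean is at most $\Theta$. Otherwise, Lemma A.7 bounds its mean by $C\psi(D_1)$.

Now apply Lemma A.2(b) to $D_1$ and a lift of a $d$-cycle:
$$\psi(D_1)\le\Lambda(d)^2\,\psi(Z(G)\langle c'\rangle).$$
Since $\det c'=1$, rescaling the basis makes $c'$ a signed permutation matrix. For $q$ even, an involution inverts $c'$. For $q$ odd, Lemma A.7 bounds the last mean by $C\psi(D_0)\le C\Theta$. Both cases use that $\psi$ is constant on cosets of the center. Altogether,
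$$\psi(T\times M)\le C\Lambda(N)^2\Lambda(d)^2\,\Theta.$$

With Lemmas A.6 and A.1(d), this proves (P1). For (P4), the group $R_1\cdots R_k$ lies in a maximal torus with at most $k$ summands of dimension greater than one. Thus $N\le d^{\log d}$, and $\Lambda(N)\le C(\log\log d)^2$.

**Step 5: (P1) and (P4) for symplectic and orthogonal groups.** Each cyclic torus is inverted by an isometry of square $1$, or of square $-1$ in the symplectic case.

The group $R_1\cdots R_k$ acts as $\pm1$ on a large remaining space. Extend the product of the inverting isometries to this space, with the same square, so that it lies in $G$. Lemma A.3(b) gives $\psi(R_1\cdots R_k)\le\Theta$, which proves (P4).

For (P1), it suffices to show $\psi(\langle x\rangle)\lesssim\Theta$ for every $x$.

*The Weyl group contains $-1$.* Every maximal torus is then inverted by an element of square $1$, or of square $-1$ in the symplectic case. For $q$ even, apply Lemma A.3(c) to $\langle x\rangle$. For $q$ odd, Lemma A.3(b) gives $\psi(T)\le\Theta$. By Lemma A.6, only $T\times M\le\mathrm{Sp}_d(3)$ remains.

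In that case, $M$ acts on orthogonal planes on which $T$ acts by signs. Invert $T$ on the complement of these planes, and pass to the resulting coset. This gives $\psi(TM)\lesssim\psi(\langle s,u\rangle)$, where the commuting $2$-element $s$ and $3$-element $u$ preserve each plane of an orthogonal decomposition of $E$. Moreover, $s=\pm1$ on every plane where $u\ne1$.

Split the planes into eight nearly equal parts. By Lemma A.1(c), we may assume that each of $s$ and $u$ is supported in one part. Let $t$ act as $-1$ on two other parts. Since $s\in\langle st,t\rangle$, we may replace $s$ by $st$ or by $t$.

Both eigenspaces $E_\pm$ of $s$ now have dimension at least $d/5$, and together they support $u$. We may assume that $u\in\mathrm{Sp}(E_+)$ or $u\in\mathrm{Sp}(E_-)$. Condition on $\langle s\rangle$, and apply Lemma A.5 in that group with an involution $y$. Finally, $\psi(\langle s,y\rangle)\le2\Theta$ by Lemma A.1(c), since each generator lies in a maximal torus.

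*The Weyl group does not contain $-1$.* Now $G=\Omega^\pm_{2n}(q)$ with $n$ odd. Take $T\times M$ from Lemma A.6.

Suppose first that $q=2$ and that one summand is a plane with trivial cyclic torus. We can use this plane to correct the Dickson invariant of an inverting isometry. Then Lemma A.3(c) applies.

Otherwise, choose a summand $B$ of dimension $2m$ with $m$ odd. Since its roots are $\theta$-fixed, $M$ acts trivially on $B$. The cyclic torus on $B$ lies in a subgroup $\mathrm{GL}_m(q)$ or $\mathrm{GU}_m(q)$. A field automorphism $c$ of odd order $m$ normalizes it, and $c\in G$.

Lemma A.2(b) and the observation in Step 4 replace $TM$ by $(T'\times M)\langle\pi\rangle$. Here $T'$ has $m$ planes in place of $B$, and $\pi$ cycles them. Pass to the cosets of the reflections of this $m$-gon. Each reflection fixes one plane. We obtain $\psi(TM)\lesssim\psi(\langle x'\rangle)$, where $x'$ preserves a nondegenerate plane $P$ and acts on it through its cyclic torus $Y$.

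If $q$ is even, condition on $Y$. Apply the previous case and (P3) to $\Omega(P^\perp)$, whose rank is even. This replaces $\langle x'\rangle$ by $Y\times R$ for a good block of that group. As in the proof of (P4), its mean is at most $\Theta$.

If $q$ is odd, then $x'$ is semisimple and lies in a maximal torus with $P$ as a summand. Pass to the coset of the Weyl element that is $1$ on the coordinate of $P$ and $-1$ on the others. Each element $x''$ of this coset is a rotation on $P$ and an involution on $P^\perp$.

Choose nonsingular vectors of equal norm, one in $P$ and one in an eigenspace of that involution. The product of their reflections is an involution of $G$ that inverts $x''$. Hence $\psi(x'')\lesssim\psi(\langle x''\rangle)\le\Theta$. This completes the proof of Proposition 4.2. ∎

### A.5 Proof of Theorem 3.6

If $H\triangleleft K$, an isovariant layer restricts to a $K/H$-isovariant layer $V^H\to W^H$. Widths add along a subnormal series. So it suffices to treat finite simple groups and connected groups.

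For simple groups outside $\mathcal E$, use Theorem 3.5. For $G\in\mathcal E$, Lemma A.1(d) and Proposition 3.3 give
$$w(V)\le\Lambda(|G|)\max_x\psi_V(\langle x\rangle)\le\Lambda(|G|)\max_x\psi_W(\langle x\rangle)\le\Lambda(|G|)\,w(W).$$

For connected $G$ we use a maximal torus $T$, as in [10]. In the complexification of $V\ominus V^G$, the raising operators embed the zero weight space in the sum of the weight spaces of the simple roots. The lowering operators do the same for their negatives. Hence $\dim V-\dim V^T\ge\frac23w(V)$.

Some finite subgroup of $T$ has the same fixed vectors as $T$ in both $V$ and $W$. Proposition 3.3 for this abelian group gives
$$\dim V-\dim V^T\le\dim W-\dim W^T\le w(W).$$
Since $\mathcal E$ is finite, the theorem follows. ∎

## B Limitation

We have not proved Wasserman's conjecture for every finite group. We know no member of $\mathcal E$, but our argument does not show that it is empty. It does not treat the sporadic groups, and we have not computed $N_0$, the constant $c$, or the degree from which Theorem 3.5 applies to $S_n$. For groups of positive dimension, we prove only the bound of Theorem 3.6. All the results concern layers defined on a whole representation, so they do not rule out compression of a restricted data set.
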